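\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{openproblem}[theorem]{Open problem}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\SPE}{\mathrm{SPE}}
\newcommand{\Hd}{\{0,1\}^d}

\begin{document}

\title{The computational price of soft sparsity:\\
Time-constrained estimation of monotone functions on $\{0,1\}^d$}
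\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f:\Hd\to[0,1]$ be monotone, with total influence at most $K$, and observed at $n$ uniformly random points. \citet{biau} gave a polynomial-time estimator with risk $O(K/\sqrt{\log n})$, conjectured that this rate is minimax, and asked whether the relevant Fourier coefficients can be selected cheaply. We show that the obstacle behind this rate is computational. For estimators running in time $T$, where $n^3\le T\le\exp((\log n/\log\log n)^2)$ and $e^{C\sqrt{\log T}}\le d\le n$, the best worst-case risk is of order
\[
  \min\Bigl(1,\frac{K}{\sqrt{\log T}}\Bigr).
\]
The upper bound is unconditional and refutes the conjecture. The lower bound makes Biau's estimator optimal among all polynomial-time procedures. It is conditional on the hardness of a sparse parity problem, which we derive from the hardness of noisy polynomial interpolation and of learning parity with noise. For statistical query estimators it is unconditional. The proof constructs monotone Boolean functions of total influence $O(k)$ whose noiseless labels cannot be told from random labels in time $2^{ck^2}$.
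\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Monotonicity makes variable selection easy. If a response is nondecreasing in each of $d$ independent binary features, every feature that matters is correlated with it. \citet{biau} built a dimension-free theory of estimation on this fact, with the total influence in the role played by the $\ell_1$ norm in sparse regression. His estimator screens the features one at a time and then fits every low-order interaction among those retained.

The second step is wasteful. To reach risk $\epsilon$ under an influence budget $K$, it retains $2^{O(K/\epsilon)}$ features and fits $2^{O(K^2/\epsilon^2)}$ interactions, most of which are negligible. This square is the source of the rate $K/\sqrt{\log n}$. The same square appears in the running time of the learning algorithm of \citet{os}. It is natural to hope that monotonicity, which reveals the relevant features, also helps to reveal the relevant interactions. This paper gives evidence that it does not.

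\subsection{The model}

We observe $Y_j=f(X_j)+\varepsilon_j$, $j=1,\dots,n$. The $X_j$ are independent with uniform law $\mu$ on $\Hd$. The errors are i.i.d., independent of the design, centered and sub-Gaussian with parameter $\sigma^2$. Their law is fixed, and $\varepsilon_j=0$ is allowed. The risk is $R(\hat f,f)=\E\|\hat f-f\|_2^2$, with the norm of $L^2(\mu)$. Writing $\Delta_if(x)=f(x^{i\to1})-f(x^{i\to0})$, we set
\[
 I(f)=\sum_{i=1}^d\E|\Delta_if(X)|,\qquad
 I^{(2)}(f)=\sum_{i=1}^d\E(\Delta_if(X))^2 .
\]
As in \citet{biau}, $\cF_K$ is the class of monotone $f:\Hd\to[0,1]$ with $I(f)\le K$, and $\cF_{K,B}=\{f\in\cF_K:I^{(2)}(f)\le B\}$. Note that $\cF_{K,K}=\cF_K$, and that $I^{(2)}=I$ for Boolean functions.

Algorithms are randomized and may use an advice string, whose length counts toward their running time. An estimator \emph{runs in time $T$} if it computes $\hat f(x)$ from the sample and $x$ in at most $T$ bit operations. Our object of study is
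\[
 \cR_{n,T}(\cF):=\inf_{\hat f\text{ running in time }T}\ \sup_{f\in\cF}R(\hat f,f).
\]
We also consider \emph{statistical query estimators with budget $T$} \citep{kearns}. These see no sample. They adaptively choose at most $T$ functions $\phi:\Hd\times\mathbb R\to[0,1]$, and receive each $\E\phi(X,Y)$ up to an adversarial error of $1/T$.

\subsection{Main contributions}

We determine the order of $\cR_{n,T}(\cF_K)$, under a hardness assumption, from polynomial to quasi-polynomial time. Throughout this range it is governed by $T$ and not by $n$. The main work is the lower bound, a reduction that applies to all algorithms and loses only a constant factor in the rate. It holds even for Boolean targets observed without noise. The upper bound is a short consequence of known Fourier concentration results.

\section{Main results}\label{sec:main}

\subsection{Time-constrained minimax bounds}

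We reduce from the following problem, which we call \emph{sparse parity with erasures}, or $\SPE_k$. Let $D=2^k$. A secret $u$, uniform in $[D]^{2k}$, marks one entry in each row of a $2k\times D$ array. The algorithm may repeatedly choose a set of rows $A\subseteq[2k]$ with $|A|>k$. It then receives a fresh array $Z\in\F_2^{2k\times D}$ with density
\begin{equation}\label{eq:spe}
 1+\tfrac12(-1)^{\sum_{j\in A}Z_{j,u_j}}
\end{equation}
with respect to the uniform law. The task is to find $u$. Exhaustive search takes time $2^{O(k^2)}$.

\begin{assumption}\label{ass}
There is $c_0>0$ such that, for all large $k$, no algorithm running in time $2^{c_0k^2}$ solves $\SPE_k$ with probability at least $1/2$.
\end{assumption}

Proposition~\ref{prop:npi} derives this assumption from the hardness of two problems studied in cryptography.

\begin{theorem}[Time-constrained minimax bounds]\label{thm:main}
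There are constants $c,C>0$, depending only on $\sigma$ and, in (ii), on $c_0$, such that the following holds for $n,T\ge C$ and $1\le B\le K$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Upper bound.} If $d\le n$ and $n^3\le T\le\exp((\log n/\log\log n)^2)$, then
\[
 \cR_{n,T}(\cF_K)\le C\frac{K}{\sqrt{\log T}},
\]
by an estimator that does not depend on $K$.
\item \textbf{Lower bound for all algorithms.} Under Assumption~\ref{ass}, if $T\ge\max(n,d)$ and $d\ge e^{C\sqrt{\log T}}$, then
\[
 \cR_{n,T}(\cF_{K,B})\ge c\min\Bigl(1,\frac{B}{\sqrt{\log T}}\Bigr).
\]
\item \textbf{Unconditional lower bound.} If $d\ge e^{C\sqrt{\log T}}$, every statistical query estimator with budget $T$ has worst-case risk at least $c\min(1,B/\sqrt{\log T})$ on $\cF_{K,B}$.
\end{enumerate}
Parts (ii) and (iii) remain true when the class is restricted to its Boolean members.
\end{theorem}

Let us spell out three consequences.

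First, the largest $T$ in (i) gives risk $O(K\log\log n/\log n)$. The conjecture of \citet[Section~7]{biau}, that $B/\sqrt{\log n}$ is the minimax rate on $\cF_{K,B}$, therefore fails at $B=K$.

Second, under Assumption~\ref{ass} the conjecture is true for polynomial-time estimators. Biau's estimator fits at most $n$ coefficients on the good event of his analysis, so it can be stopped after time $n^3$. His Theorem~2.2(i) and part (ii) above give, for fixed $a\ge3$,
\[
 \cR_{n,n^a}(\cF_{K,B})\asymp\frac{B}{\sqrt{\log n}}
 \qquad\text{if }1\le B\le K\le\sqrt{\log n}\text{ and }e^{C\sqrt{a\log n}}\le d\le n .
\]
The selection of Fourier subsets requested in his Open problem~7.1 thus does improve the rate, but cannot do so in polynomial time.

Third, take $K=B=\log d$ and no noise. Under Assumption~\ref{ass}, learning monotone Boolean functions of total influence $\log d$ from uniform examples, to a small constant error, takes time $d^{\Omega(\log d)}$. This matches the algorithm of \citet{os}.

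Some assumption is needed in (ii), short of proving $\mathrm P\ne\mathrm{NP}$. Indeed, the only expensive step in the estimator of part (i) is to list the large empirical Fourier coefficients, which is an NP search problem.

\subsection{Pseudorandom monotone functions}

For $\pi:\Hd\to[0,1]$, let $P_\pi$ be the law of $(X,Y)$ when $X\sim\mu$ and $Y$ is Bernoulli with mean $\pi(X)$. We write $P\phi$ for the integral of $\phi$ under $P$. Both lower bounds follow from the next statement, which is unconditional.

\begin{theorem}[Pseudorandom monotone functions]\label{thm:prf}
For every large $k$, there are $d_k\le k^22^k$, a random monotone function $f:\{0,1\}^{d_k}\to\{0,1\}$ and a deterministic function $\pi_*:\{0,1\}^{d_k}\to[0,1]$ such that
\[
 \E I(f)\le11k,\qquad \E_\mu\min(\pi_*,1-\pi_*)\ge2^{-8},
\]
and the following holds.
\begin{enumerate}[label=(\roman*)]
\item Let $N\le T\le2^{k^2}$. Suppose a test runs in time $T$, and its acceptance probabilities under $\E_fP_f^{\otimes N}$ and $P_{\pi_*}^{\otimes N}$ differ by at least $1/T$. Then $\SPE_k$ can be solved with probability at least $1/2$ in time $(Tk^k)^{O(1)}$.
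\item For each fixed $[0,1]$-valued $\phi$, we have $\E|P_f\phi-P_{\pi_*}\phi|\le2^{-k^2/3}$.
\end{enumerate}
\end{theorem}

\subsection{Notation and organization}

For a finite field of characteristic $2$, $\Tr$ is its trace onto $\F_2$. Densities are taken with respect to the uniform law. Section~\ref{sec:spe} discusses the assumption, the ideas of the proof, and related work. Section~\ref{sec:fourier} collects the Fourier tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:disc} describes what remains open.

\section{Sparse parities as a source of hardness}\label{sec:spe}

If only $A=[2k]$ is allowed in~\eqref{eq:spe}, we obtain a form of the classical problem of learning a sparse parity with noise. The best known algorithms for it take time $D^{\Theta(k)}$ \citep{valiant}. Erasures give the algorithm more information, so Assumption~\ref{ass} is stronger than the classical one. We relate it to the following two problems over $\F=\F_{2^\ell}$.

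\smallskip
\emph{Noisy polynomial interpolation} \citep{np,bn}. Distinct points $t_1,\dots,t_{2k}\in\F$ are given. A polynomial $Q$ of degree less than $k$ and a vector $u\in[D]^{2k}$ are drawn uniformly. The input is an array $y\in\F^{2k\times D}$ with $y_{j,u_j}=Q(t_j)$, whose other entries are independent and uniform. The task is to find $Q$.

\smallskip
\emph{Learning parity with noise} (LPN; see \citealp{bkw}). For a uniform secret $y\in\F$, the task is to distinguish independent pairs $(\varphi,\Tr(\varphi y)+e)$ from uniform pairs. Here $\varphi$ is uniform in $\F$ and $e$ is Bernoulli with mean $\eta$.

\begin{proposition}\label{prop:npi}
Fix an integer $a\ge2$, and let $\ell=k^a$ and $\eta=1/(8k)$. Suppose $\SPE_k$ can be solved with probability $1/2$ in time $T$. Then in time $T2^{O(k)}$ one can either solve noisy polynomial interpolation with probability $1/4$, or solve LPN with advantage $1/(8kD)$.
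\end{proposition}

\begin{proof}
Given an interpolation instance $y$, we answer a query $A$ as follows. Put $\theta_j=\prod_{i\in A\setminus\{j\}}(t_j-t_i)^{-1}$. By Lagrange's formula, $\sum_{j\in A}\theta_jQ(t_j)$ is the coefficient of degree $|A|-1\ge k$ in $Q$, so it is zero. Draw $\varphi\in\F$ uniformly and independent Bernoulli$(\eta)$ bits $e_{j,m}$. Draw $v\in\F_2^A$ with density $1+\frac12(1-2\eta)^{-|A|}(-1)^{\sum_jv_j}$, which is nonnegative because $(1-2\eta)^{2k}\ge1/2$. Return
\[
 Z_{j,m}=\Tr(\varphi\theta_jy_{j,m})+e_{j,m}+v_j\qquad(j\in A,\ m\in[D]),
\]
with uniform bits in the other rows. Given $\varphi$ and $y$, the marked entries $(Z_{j,u_j})_j$ have density~\eqref{eq:spe}. Hence, if all unmarked entries were replaced by fresh uniform bits, the answers would be exactly those of $\SPE_k$.

Make this replacement one position $(j,m)$ at a time. Across queries, the pairs $(\varphi\theta_j,Z_{j,m}+v_j)$ are LPN samples with secret $y_{j,m}$, and this secret is used nowhere else. The rest of the experiment can be generated from these pairs, since $\theta_j\ne0$. If some replacement changes the probability of finding $u$ by at least $1/(8kD)$, we obtain the LPN distinguisher. Otherwise the $\SPE_k$ algorithm finds $u$, and hence $Q$, with probability at least $1/4$.
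\end{proof}

Assumption~\ref{ass} therefore follows from these two hypotheses, on taking $a\ge3/\kappa$.
\begin{enumerate}[label=(H\arabic*),nosep]
\item For each fixed $a\ge2$ and some choice of the points $t_j$, solving noisy polynomial interpolation with probability $1/4$, for $D=2^k$ and $\ell=k^a$, takes time $2^{\Omega(k^2)}$.
\item For some $\kappa\in(0,1)$ and all large $\ell$, LPN with noise rate $\ell^{-\kappa}$ cannot be solved in time $2^{\ell^\kappa}$ with advantage $2^{-\ell^\kappa}$.
\end{enumerate}
Hypothesis (H2) is a usual subexponential LPN assumption; it extends to larger noise rates by adding noise. The problem in (H1) is established, but the quantitative hypothesis in this range of parameters is ours. \citet{bn} broke the originally proposed parameters by a lattice attack suited to short lists. Here each list has $2^k$ entries of only $k^a$ bits, and we know no attack faster than $2^{\Theta(k^2)}$, the cost of a meet-in-the-middle search.

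\medskip
Three ideas lead from $\SPE_k$ to monotone regression.

\smallskip
\emph{Hiding a conjunction.} A conjunction of $2k$ groups of bits is an average of signed parities, almost all of which involve more than $k$ groups. Deleting the others changes the conjunction very little, and what remains can be planted by using~\eqref{eq:spe}.

\smallskip
\emph{Restoring monotonicity.} The deletion destroys monotonicity. Very wide random conjunctions act as label noise inside a monotone Boolean function. By modulating the rate of this noise, we reproduce the deletion in the law of the labels.

\smallskip
\emph{Amplifying the noise.} The influence budget only pays for a polynomially small rate of such noise. At noise rate $2^{-i}$, the reduction needs conjunctions of width of order $ik$. However, hidden conjunctions themselves look like noise. We therefore double the rate repeatedly, at a total influence cost of order $\sum_i2^{-i}ik=O(k)$.

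\medskip\noindent\textbf{Related work.}

\emph{Estimation under an influence budget.} \citet{biau} proves the minimax lower bound $K^2/(\log n)^{3/2}$. \citet{biau2} obtains sharp rates for Fourier--Sobolev ellipsoids and for monotone functions of about $\log n$ variables. Neither gives computational lower bounds. Our upper bound rests on the sparsity theorem of \citet{kklms}. The use of average-case reductions to identify polynomial-time minimax rates follows \citet{br}.

\smallskip
\emph{Hardness of learning monotone functions.} \citet{dlmsww} prove cryptographic hardness for monotone circuits, even with membership queries. Such bounds cannot exceed $2^{O(K\log K)}\mathrm{poly}(d)$ at influence $K$ and constant error, since that much time suffices with membership queries \citep{kklms}. \citet{fls} prove statistical query lower bounds for monotone formulas of depth three and four. \citet{fg} prove correlational query lower bounds for monotone DNF.

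\smallskip
\emph{Techniques.} Deleting the low-degree part of a monotone function is the idea behind approximate resilience \citep{dftww}. There it gives agnostic lower bounds, where the target need not stay monotone. Wide random conjunctions are due to \citet{talagrand}. Proposition~\ref{prop:npi} follows the pattern of \citet{abw}, who plant a short dependency in a pseudorandom generator and deduce that juntas are hard to learn.

\section{Fourier analysis and spectral sparsity}\label{sec:fourier}

Let $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat f(S)=\E_\mu[f\chi_S]$. For monotone $f$, the influence of coordinate $i$ is $2\hat f(\{i\})$. We use three known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\roman*)]
\item \textup{\citep[Proposition~4.2]{biau}} Let $f\in\cF_K$, $m\ge1$, $\delta>0$ and $J=\{i:2\hat f(\{i\})\ge\delta\}$. The sum of $\hat f(S)^2$ over the sets with $S\not\subseteq J$ or $|S|>m$ is at most $K/(4m)+K3^m\sqrt\delta/12$.
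\item \textup{\citep[Theorem~1.3]{kklms}} For $g:\Hd\to\{0,1\}$ and $m\ge1$,
\[
 \sum_{1\le|S|\le m}\hat g(S)^2\log\frac1{\hat g(S)^2}\le C\,I(g)\log(m+2),
\]
where $C$ is an absolute constant.
\item \textup{\citep{gl,km}} Given $\theta>0$ and query access to $V:\Hd\to[-2,2]$, one can list $O(\theta^{-2})$ sets in time $\mathrm{poly}(d,1/\theta)$ so that, with probability at least $1/2$, the list contains every $S$ with $|\hat V(S)|\ge\theta$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:sparse}
For $f\in\cF_K$, $m\ge1$ and $0<\tau<1$,
\[
 \sum_{|S|\le m}\min(\hat f(S)^2,\tau^2)\le3\sqrt\tau+\frac{2CK\log(m+2)}{\log(1/\tau)} .
\]
\end{proposition}

\begin{proof}
The level sets $g_t=\one\{f>t\}$ satisfy $f=\int_0^1g_t\,dt$ and $I(f)=\int_0^1I(g_t)\,dt$. Split the coefficients of $g_t$ with $1\le|S|\le m$ according to whether their absolute value exceeds $\sqrt\tau$. By Parseval's identity, the large ones have $\ell_1$ norm at most $\tau^{-1/2}$. By Theorem~\ref{thm:known}(ii), the small ones have squared $\ell_2$ norm at most $CI(g_t)\log(m+2)/\log(1/\tau)$. Integrating in $t$ and using Jensen's inequality, we get $\hat f(S)=\alpha_S+\beta_S$ with $\sum|\alpha_S|\le\tau^{-1/2}$ and $\sum\beta_S^2\le CK\log(m+2)/\log(1/\tau)$. Finally, $\min((\alpha_S+\beta_S)^2,\tau^2)\le2\tau|\alpha_S|+2\beta_S^2$, and the empty set contributes at most $\tau^2$.
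\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

\subsection{The estimator}

\begin{procedure}[Screening and hard thresholding]
Set $m=\lfloor\frac14\sqrt{\log T}\rfloor$, $\delta=e^{-3m}$ and $\tau=n^{-1/3}$. Write $\tilde f(S)=n^{-1}\sum_jY_j\chi_S(X_j)$.

\emph{Step 1.} Let $\hat J=\{i:2\tilde f(\{i\})\ge\delta/2\}$. If $|\hat J|+1>e^{4m}$, output $0$.

\emph{Step 2.} Otherwise, sum $\tilde f(S)\chi_S$ over the $S\subseteq\hat J$ with $|S|\le m$ and $|\tilde f(S)|\ge2\tau$. Output this sum, clipped to $[0,1]$.
\end{procedure}

Step 2 examines at most $e^{4m^2}\le T^{1/4}$ sets. Since $d\le n\le T^{1/3}$, the running time is at most $T$.

\subsection{Risk analysis}

We may assume $K\le\sqrt{\log T}$, since the loss is at most $1$. The variable $Y\chi_S(X)-\hat f(S)$ is sub-Gaussian with parameter $1+\sigma^2$, and there are $e^{O(\log^2n)}$ sets of size at most $m$. So with probability at least $1-1/n$, we have $|\tilde f(S)-\hat f(S)|\le\tau$ for all of them. We work on this event.

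Since $m\le\log n/\log\log n$, we have $2\tau\le\delta/4$. Hence $J\subseteq\hat J$ and $|\hat J|\le4K/\delta\le e^{4m}-1$. By Theorem~\ref{thm:known}(i) and $3e^{-3/2}<1$, the sets not examined in Step 2 contribute $O(K/m)$ to the squared error.

An examined set has $|\hat f(S)|\ge\tau$ if it is kept, and $|\hat f(S)|\le3\tau$ if it is discarded. In both cases it contributes at most $9\min(\hat f(S)^2,\tau^2)$. By Proposition~\ref{prop:sparse}, the risk is at most a constant times
\[
 \frac Km+\frac{K\log\log n}{\log n}+n^{-1/6}=O\Bigl(\frac K{\sqrt{\log T}}\Bigr).
\]
This proves Theorem~\ref{thm:main}(i).\qed

\section{Proof of the lower bounds}\label{sec:lower}

Throughout, $k$ exceeds a large absolute constant. We set
\[
 D=2^k,\quad L=\lceil3\log_2k\rceil,\quad\gamma=2^{-L},\quad w=k^3,\quad\delta=4^{-k},\quad\zeta=2^{-16k}.
\]
For each \emph{level} $i\in[L]$, let $b_i=2i+16$, $q_i=2^{b_i}$ and $p_i=q_i^{-2k}$. Note that $2^{18}\le q_i\le k^{O(1)}$.

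\subsection{The construction}

\noindent\textbf{Step 1: A monotone decision list.}
Level $i$ has its own coordinates, arranged in a $2k\times D$ array of \emph{cells} $x_{i,j,m}$ of $b_i$ bits each. The total number of coordinates is $d_k=2kD\sum_ib_i\le k^22^k$. We identify a cell with an element of $\F_{q_i}$ by an $\F_2$-linear bijection, and write $\one$ for the cell whose bits are all $1$.

Level $i$ carries $2^{-i-4}/p_i$ \emph{rules} of each sign $s\in\{0,1\}$. Number the rules $r=1,\dots,M$, starting with level $L$ and ending with level $1$. Then $M=k^{O(k)}$. Rule $r$ has a level $i(r)$, a sign $s_r$ and an \emph{address} $u_r\in[D]^{2k}$. The addresses are independent and uniform. We have
\begin{equation}\label{eq:mass}
 \sum_rp_{i(r)}=2\sum_{i=1}^L2^{-i-4}\le\frac18 .
\end{equation}
Put $z_r(x)=(x_{i(r),j,u_{r,j}}+s_r\one)_{j\le2k}$ and $a_r(x)=\one\{z_r(x)=0\}$. Thus $a_r=1$, and we say that rule $r$ fires, when every addressed bit equals $s_r$. Define
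\[
 F_{M+1}=0,\qquad F_r=F_{r+1}+a_r(s_r-F_{r+1}).
\]
Then $F_1$ returns the sign of the first rule that fires, and $0$ if none does. If $s_r=1$, $F_r$ is the OR of $F_{r+1}$ with a conjunction of coordinates. If $s_r=0$, it is the AND of $F_{r+1}$ with a disjunction of coordinates. So $F_1$ is monotone. A rule of level $i$ has influence $4kb_ip_i$, and influence is subadditive under AND and OR. Therefore
\begin{equation}\label{eq:inf}
 I(F_1)\le\sum_{i=1}^L2^{-i-3}\cdot4kb_i\le10k .
\end{equation}

\medskip\noindent\textbf{Step 2: Removing the low-order interactions.}
Fix a level and drop its index. Let $\chi(t)=(-1)^{\Tr t}$, and let $|\beta|$ count the nonzero entries of $\beta\in\F_q^{2k}$. For $z\in\F_q^{2k}$,
\[
 \one\{z=0\}=\psi(z)+\lambda(z),\qquad
 \psi(z)=p\sum_{|\beta|>k}\chi(\beta\cdot z),\quad
 \lambda(z)=p\sum_{|\beta|\le k}\chi(\beta\cdot z).
\]
The second sum has at most $4^kq^k$ terms, and $4^kq^kp=(4/q)^k\le\zeta$. Hence
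\begin{equation}\label{eq:lam}
 \|\lambda\|_\infty\le\zeta,\qquad\|\lambda\|_2^2\le p\zeta .
\end{equation}
Write $\psi_r=\psi\circ z_r$ and $\lambda_r=\lambda\circ z_r$. Let $\bar\lambda_r(x)$ be the average of $\lambda_r(x)$ over the address $u_r$; this function is deterministic. The definition of $\psi$ gives the following property.
\begin{enumerate}[label=(P)]
\item We have $\sum_S|\hat\psi_r(S)|\le1$. Each $S$ with $\hat\psi_r(S)\ne0$ is contained in the cells addressed by $u_r$ and meets more than $k$ of them.
\end{enumerate}
We now replace $a_r$ by $\psi_r+\bar\lambda_r$ in the list:
\[
 h_{M+1}=0,\qquad h_r=h_{r+1}+(\psi_r+\bar\lambda_r)(s_r-h_{r+1}).
\]

Let $\bar x_s$ be the fraction of all coordinates of $x$ that equal $s$. Let $\cE$ be the set of $x$ such that $|2\bar x_1-1|\le1/(2w)$ and
\[
 \Bigl|\frac1D\sum_{m=1}^D\chi(tx_{i,j,m})\Bigr|\le\frac1{8kq_i}
 \qquad\text{for all }i,j\text{ and }t\in\F_{q_i}\setminus\{0\}.
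\]
Let $\cG_r=\{x\in\cE:|h_r(x)-F_r(x)|\le\delta\}$. This set depends only on $u_r,\dots,u_M$.

\begin{lemma}\label{lem:close}
On $\cE$ we have $p_{i(r)}/2\le\bar\lambda_r\le2p_{i(r)}$. Moreover, $\E\mu(\cG_r^c)\le2^{-k^3}$ for every $r\le M+1$.
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give $\mu(\cE^c)\le\exp(-2^k/k^{O(1)})$. Fix $x\in\cE$. When $u_r$ is random, the entries of $z_r(x)$ are independent. By Fourier inversion, each has a density within $1/(8k)$ of $1$. Their joint density is at most $e^{1/4}<2$, so $\E\lambda_r(x)^2\le2p_{i(r)}\zeta$ by~\eqref{eq:lam}. Averaging the definition of $\lambda$ term by term also gives
\[
 |\bar\lambda_r(x)/p_{i(r)}-1|\le(1+1/(8k))^{2k}-1\le1/2 .
\]

Let $e_r=\lambda_r(x)-\bar\lambda_r(x)$. These variables are independent and centered, with $|e_r|\le2\zeta$. Since $\psi_r+\bar\lambda_r=a_r-e_r$ at $x$,
\[
 F_r-h_r=(1-a_r)(F_{r+1}-h_{r+1})+e_r(s_r-h_{r+1}).
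\]
Put $\Sigma_r=\sum_{r'\ge r}e_{r'}(s_{r'}-h_{r'+1})$. Then $F_r-h_r=\Sigma_r-\Sigma_{r^*+1}$, where $r^*$ is the first rule from $r$ onward that fires, or $M$ if none does.

Revealing $u_M,u_{M-1},\dots$ in turn makes $\Sigma$ a martingale. Stop it when its absolute value first exceeds $\delta/2$. Until then, $|F_r-h_r|\le\delta$. The stopped martingale therefore has increments at most $4\zeta$ in absolute value and, by~\eqref{eq:mass}, total conditional variance at most $\zeta$. The inequality of \citet{freedman} bounds the probability of stopping by
\[
 2\exp\Bigl(-\frac{(\delta/2)^2}{2(\zeta+4\zeta\delta/6)}\Bigr)\le2\exp(-2^{12k-4}).\qedhere
\]
\end{proof}

\noindent\textbf{Step 3: A monotone Boolean function with built-in noise.}
For $s\in\{0,1\}$, define the deterministic functions
\[
 \rho_s(x)=(2\bar x_s)^w,\qquad\Lambda_s(x)=\gamma(1+\bar x_s)\rho_s(x).
\]
On $\cE$ we have $\rho_s\in[1/2,2]$ and $\Lambda_s\in[\gamma/2,4\gamma]$. We want the labels to have conditional mean
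\begin{equation}\label{eq:pi1}
 \pi_1=1-e^{-\Lambda_1}(1-e^{-\Lambda_0}h_1).
\end{equation}
Let $P_1$ be the law $P_\pi$, where $\pi$ is $\pi_1$ clipped to $[0,1]$.

\begin{lemma}\label{lem:boolean}
There is a random monotone Boolean function $f$, defined jointly with the addresses, such that $\E I(f)\le11k$ and, for every $N$,
\[
 \E\,d_{\mathrm{TV}}\bigl(\E[P_f^{\otimes N}\mid u_1,\dots,u_M],\,P_1^{\otimes N}\bigr)\le2N^22^{-k^3}.
\]
\end{lemma}

\begin{proof}
Fix the addresses. Define
\[
 \xi_1=-\frac{\log(1-e^{-\Lambda_0}h_1)}{\rho_1}\ \text{ on }\cG_1\cap\{F_1=0\},\qquad
 \xi_0=-\frac{\log h_1}{\rho_0}\ \text{ on }\cG_1\cap\{F_1=1\},
\]
and let each be zero elsewhere. Then $|\xi_s|\le4\delta\le\gamma/(2d_k)$. Put $\theta_s=\gamma(1+\bar x_s)+\xi_s\in[0,3\gamma]$. Switching one coordinate from $1-s$ to $s$ increases $\theta_s$ by an amount in $[0,2\gamma/d_k]$.

For each $s$, take an independent Poisson process on $[d_k]^w\times[0,3\gamma]$. Its intensity is $2^w$ times the product of the uniform law and Lebesgue measure. Let $G_s(x)=1$ if some point $(W,t)$ of this process has $t\le\theta_s(x)$ and $x_i=s$ for every index $i$ in $W$. Otherwise let $G_s(x)=0$. Then $G_1$ and $1-G_0$ are monotone, and so is
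\[
 f=G_1\vee\bigl(F_1\wedge(1-G_0)\bigr).
\]
We have $\PP(G_s(x)=0)=e^{-\rho_s(x)\theta_s(x)}$. Hence
\[
 \PP(f(x)=1)=1-e^{-\rho_1\theta_1}(1-e^{-\rho_0\theta_0}F_1),
\]
which equals $\pi_1(x)$ on $\cG_1$ by the choice of $\xi_0$ and $\xi_1$.

\emph{Influence.} Hoeffding's lemma gives $\E_\mu\rho_s\le e^{w^2/(2d_k)}\le2$. The function $\rho_s$ is a positive combination of conjunctions of at most $w$ literals, so $I(\rho_s)\le2w\E_\mu\rho_s\le4w$. Influence is linear on nondecreasing functions, and also on nonincreasing ones. Thus
\[
 \E I(G_s)=I(1-e^{-\rho_s\theta_s})\le I(\rho_s\theta_s)\le3\gamma I(\rho_s)+2\gamma\E_\mu\rho_s\le16\gamma w\le16 .
\]
With~\eqref{eq:inf}, this gives $\E I(f)\le10k+32\le11k$.

\emph{Independence of the labels.} The value $G_s(X_j)$ depends only on the process in the region where $X_j$ equals $s$ on $W$. For two independent design points, let $U$ be the fraction of coordinates at which both equal $s$. The intersection of their regions has expected intensity
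\[
 3\gamma2^w\E U^w\le3\gamma2^{-w}e^{2w^2/d_k}\le6\gamma2^{-w},
\]
again by Hoeffding's lemma. When computing the $j$th label, resample the processes on the intersections with earlier regions. This makes the labels conditionally independent, with unchanged marginals. It alters some label with probability at most $12\gamma N^22^{-w}\le N^22^{-k^3}$. Finally, by Lemma~\ref{lem:close}, some $X_j$ falls outside $\cG_1$ with probability at most $N2^{-k^3}$.
\end{proof}

\subsection{Turning the rules into noise}

We now replace the rules, in order, by random events of probability $\bar\lambda_r$. Define deterministic functions by
\begin{gather*}
 \alpha^1_1=1-e^{-\Lambda_1},\qquad\alpha^0_1=e^{-\Lambda_1}(1-e^{-\Lambda_0}),\qquad\kappa_1=e^{-\Lambda_0-\Lambda_1},\\
 \alpha^s_{r+1}=\alpha^s_r+\kappa_r\bar\lambda_r\one\{s_r=s\},\qquad\kappa_{r+1}=\kappa_r(1-\bar\lambda_r).
\end{gather*}
Then $\alpha_r^0+\alpha_r^1+\kappa_r=1$. One may read $\alpha^s_r$ as the probability that noise sets the label to $s$ before rule $r$ is reached. Let
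\[
 \pi_r=\alpha_r^1+\kappa_rh_r,\qquad v_r=\kappa_r(s_r-h_{r+1}).
\]
This agrees with~\eqref{eq:pi1} for $r=1$, and the recursions give
\begin{equation}\label{eq:step}
 \pi_r=\pi_{r+1}+v_r\psi_r,\qquad
 \pi_{r+1}+v_r=\alpha_r^1+\kappa_rs_r+\bar\lambda_rv_r .
\end{equation}
Let $P_r$ be the law $P_\pi$, where $\pi$ is $\pi_r$ clipped to $[0,1]$. Let $\pi_*$ be the clipped version of $\pi_{M+1}=\alpha^1_{M+1}$. It is deterministic, and $P_{M+1}=P_{\pi_*}$.

\begin{lemma}\label{lem:noise}
If rule $r$ has level $i$, then $\pi_{r+1}$ and $\pi_{r+1}+v_r$ both lie in $[2^{-i-8},1-2^{-i-8}]$ on $\cG_{r+1}$. Moreover, $\E_\mu\min(\pi_*,1-\pi_*)\ge2^{-8}$.
\end{lemma}

\begin{proof}
Work on $\cE$. By Lemma~\ref{lem:close} and~\eqref{eq:mass}, $1\ge\kappa_r\ge1-8\gamma-1/4\ge1/2$. So the rules of level $i$ add at least $\frac12\cdot\frac12\cdot2^{-i-4}=2^{-i-6}$ to each of $\alpha^0$ and $\alpha^1$. Initially, $\alpha^s_1\ge\gamma/4=2^{-L-2}$. The levels are visited in decreasing order, so $\alpha_r^s\ge2^{-i-7}$ whenever $r$ has level $i$, and $\alpha^s_{M+1}\ge2^{-7}$. Since $\mu(\cE)\ge1/2$, the last bound proves the second claim.

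On $\cG_{r+1}$ we have $h_{r+1}\in[-\delta,1+\delta]$ and $|v_r|\le2$. Thus $\pi_{r+1}$ is within $\delta$ of $[\alpha^1_{r+1},1-\alpha^0_{r+1}]$. By~\eqref{eq:step}, $\pi_{r+1}+v_r$ is within $4p_i$ of $[\alpha^1_r,1-\alpha^0_r]$. Both $\delta$ and $4p_i$ are at most $2^{-i-8}$.
\end{proof}

For a function $\phi(x,y)$ with values in $[0,1]$, put
\[
 V_{r,\phi}(x)=\bigl(\phi(x,1)-\phi(x,0)\bigr)v_r(x)\one_{\cG_{r+1}}(x).
\]
Then $|V_{r,\phi}|\le2$, and $V_{r,\phi}$ can be evaluated from $\phi$ without knowing $u_r$. The next lemma is the core of the reduction.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose we know $u_{r+1},\dots,u_M$ and have an $\SPE_k$ oracle with secret $u_r$. Then in time $k^{O(k)}$ we can draw from a law within total variation distance $\mu(\cG_{r+1}^c)+2^{-k^3}$ of $P_r$. Furthermore, for every $\phi$,
\begin{equation}\label{eq:diff}
 \bigl|P_r\phi-P_{r+1}\phi-\langle V_{r,\phi},\psi_r\rangle\bigr|\le\mu(\cG_{r+1}^c).
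\end{equation}
\end{lemma}

\begin{proof}
Let $i=i(r)$, $b=b_i$ and $q=q_i$. Put $H_-=2^{-b}$ and $H_+=(3/2)^b$. Since $b=2i+16$, we have $H_-\le2^{-i-8}$ and $H_+\ge2^{i+8}$.

\medskip\noindent\textbf{Part 1: Drawing $x$ with density $1+(H_\pm-1)\psi_r$.}
Draw $\beta\in\F_q^{2k}$ uniformly. If $|\beta|\le k$, return a uniform $x$. Otherwise, query the oracle $b$ times with $A=\{j:\beta_j\ne0\}$, and stack the answers into an array $Z$ of $b$-bit cells. Its density is $g(\sum_{j\in A}Z_{j,u_{r,j}})$, where
\[
 g(z)=\prod_{l=1}^b\bigl(1+\tfrac12(-1)^{z_l}\bigr).
\]
The function $g$ has mean $1$, and $g(0)=H_+$. For the minus sign, add $\one$ to every cell in one row of $A$. This replaces $g$ by $g(\cdot+\one)$, whose value at $0$ is $H_-$.

Now divide each row $j\in A$ by $\beta_j$, and add $s_r\one$ to all cells. Use the result as the level-$i$ array of $x$, with the other levels uniform. Given $\beta$, the density of $x$ is
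\[
 g(\beta\cdot z_r(x))=1+\sum_{t\ne0}c_t\,\chi(t\beta\cdot z_r(x)),
\]
where the $c_t$ are the Fourier coefficients of $g$ on $\F_q$. For $t\ne0$, the map $\beta\mapsto t\beta$ permutes $\{|\beta|>k\}$. Averaging over $\beta$ therefore gives the density $1+\sum_{t\ne0}c_t\psi_r=1+(g(0)-1)\psi_r$, as required.

\medskip\noindent\textbf{Part 2: Attaching the label.}
For $x\in\cG_{r+1}$, set
\[
 \nu(x,1)=\pi_{r+1},\quad\nu(x,0)=1-\pi_{r+1},\quad
 H(x,1)=\frac{\pi_{r+1}+v_r}{\pi_{r+1}},\quad H(x,0)=\frac{1-\pi_{r+1}-v_r}{1-\pi_{r+1}} .
\]
For other $x$, set $\nu=1/2$ and $H=1$. By Lemma~\ref{lem:noise}, $H\in[H_-,H_+]$. Write $H=\omega_+H_++\omega_-H_-$ with $\omega_\pm\ge0$ and $\omega_++\omega_-=1$. None of these functions involves $u_r$.

Choose a sign $\pm$ and a label $y$ uniformly, draw $x$ as in Part 1 with that sign, and accept with probability $\nu(x,y)\omega_\pm(x,y)$. The probability of accepting a given pair $(x,y)$ is
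\[
 \tfrac14\,\mu(x)\,\nu(x,y)\bigl(1+(H(x,y)-1)\psi_r(x)\bigr).
\]
On $\cG_{r+1}$, by~\eqref{eq:step}, this is $\frac14\mu(x)\pi_r(x)$ for $y=1$ and $\frac14\mu(x)(1-\pi_r(x))$ for $y=0$. Elsewhere it is $\frac18\mu(x)$. So a trial is accepted with probability $1/4$, the accepted $x$ is uniform, and its label has the right law on $\cG_{r+1}$. In particular $\pi_r\in[0,1]$ on $\cG_{r+1}$. Neither $\pi_r$ nor $\pi_{r+1}$ is clipped there, which gives~\eqref{eq:diff}.

The numbers $\bar\lambda_{r'}(x)$ and $h_{r+1}(x)$ are dyadic rationals, computable exactly from their definitions in time $k^{O(k)}$. We compute the acceptance probabilities to $k^4$ bits and stop after $k^4$ trials. This adds less than $2^{-k^3}$ to the error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prf}}

We take $f$ from Lemma~\ref{lem:boolean} and $\pi_*$ as above. It remains to prove (i) and (ii).

\medskip\noindent\emph{Part (i).}
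By Lemma~\ref{lem:boolean}, the test separates $\E P_1^{\otimes N}$ from $P_{M+1}^{\otimes N}$ with advantage at least $3/(4T)$. Put $\theta=1/(4MNT)$, so that $\theta\ge2^{-3k^2}$.

Choose $r\in[M]$ and $m\in[N]$ uniformly. Let the oracle's secret play the role of $u_r$, and draw $u_{r+1},\dots,u_M$. Generate the first $m-1$ observations by Lemma~\ref{lem:sim}, and the last $N-m$ directly from $P_{r+1}$. Fix the random bits of the test. Let $\phi(x,y)$ be its output when $(x,y)$ is put in position $m$.

With exact simulation, the sum over $r$ and $m$ would telescope and give $|\E(P_r\phi-P_{r+1}\phi)|\ge3\theta$. By Lemma~\ref{lem:close}, the simulation errors and the error in~\eqref{eq:diff} total $O(N2^{-k^3})\le\theta$ in expectation. Hence $\E|\langle V_{r,\phi},\psi_r\rangle|\ge2\theta$. This inner product is at most $2$ in absolute value, so
\[
 \PP\bigl(|\langle V_{r,\phi},\psi_r\rangle|\ge\theta\bigr)\ge\theta/2 .
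\]
On this event, property (P) shows that some $S$ with $\hat\psi_r(S)\ne0$ has $|\hat V_{r,\phi}(S)|\ge\theta$. We can evaluate $V_{r,\phi}$ at any point. Apply Theorem~\ref{thm:known}(iii) and pick a random set from its list. With probability $\Omega(\theta^3)$ overall, this set satisfies $\hat\psi_r(S)\ne0$. By (P), it then reveals the secret on a set $A$ of more than $k$ rows.

For each remaining row $j$, query $A\cup\{j\}$ a total of $k^3$ times. The marked entry of row $j$ has correlation $1/2$ with the known parity on $A$, and every other entry has correlation $0$. This completes the secret, except with probability $e^{-\Omega(k^3)}$.

A candidate secret can be checked in the same way, with $k^3$ queries of $[2k]$. Randomly permuting the entries within each row makes the secret uniform afresh. So $O(\theta^{-3})$ repetitions raise the success probability to $1/2$. The total time is $(Tk^k)^{O(1)}$.

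\medskip\noindent\emph{Part (ii).}
Expanding the square and applying Lemma~\ref{lem:boolean} with $N=2$ gives $\E(P_f\phi-P_1\phi)^2\le16\cdot2^{-k^3}$. Since $\phi$ is now fixed, $V=V_{r,\phi}$ is independent of $u_r$. By (P), a given $S$ has $\hat\psi_r(S)\ne0$ with probability at most $D^{-k}$, and $\|\psi_r\|_2\le1$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
 \E\langle V,\psi_r\rangle^2\le\E\sum_S\hat V(S)^2\one\{\hat\psi_r(S)\ne0\}\le4\cdot2^{-k^2}.
\]
Summing~\eqref{eq:diff} over $r$, we conclude that
\[
 \E|P_f\phi-P_{\pi_*}\phi|\le4\cdot2^{-k^3/2}+M\bigl(2\cdot2^{-k^2/2}+2^{-k^3}\bigr)\le2^{-k^2/3}.
\]
This proves the theorem.\qed

\subsection{Proofs of Theorem~\ref{thm:main}(ii) and (iii)}

Let $k=\lceil C_1\sqrt{\log T}\rceil$ for a large constant $C_1$, and take $f$ from Theorem~\ref{thm:prf}. Put $K_0=11\cdot2^{10}k$. By Markov's inequality, $\PP(I(f)>K_0)\le2^{-10}$.

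\smallskip\noindent\emph{Fitting the budget.}
Let $m\ge0$ be the least integer with $2^{1-m}K_0\le B$. Then $2^m\le\max(1,4K_0/B)$, and $2m\le K_0$ because $B\ge1$. For $C$ large we have $d\ge4^k\ge d_k+m$. Write a point of $\Hd$ as $(x,z,z')$, with $x\in\{0,1\}^{d_k}$ and $z\in\{0,1\}^m$, and set
\[
 f^\circ(x,z,z')=f(x)\,z_1\cdots z_m .
\]
This function is monotone and Boolean, and $I(f^\circ)\le2^{-m}(I(f)+2m)$. So $f^\circ\in\cF_{K,B}$ whenever $I(f)\le K_0$.

\smallskip\noindent\emph{From estimation to prediction.}
Let $\hat f$ have worst-case risk $\bar R$ over the Boolean members of $\cF_{K,B}$. An observation from $P_f$ becomes an observation of $f^\circ$ when we append uniform $z,z'$, multiply the label by $z_1\cdots z_m$, and add noise. In the same way, a statistical query about $f^\circ$ is a statistical query about $P_f$.

Run $\hat f$, and predict the label of a fresh $x$ by rounding $\hat f(x,(1,\dots,1),z')$ to $\{0,1\}$, with $z'$ uniform. Let $\mathrm{err}$ be the probability of a wrong prediction, averaged over $f$. A wrong prediction forces a squared error of at least $1/4$, so
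\begin{equation}\label{eq:err}
 \mathrm{err}\le2^{-10}+2^{m+2}\bar R .
\end{equation}
Under $P_{\pi_*}$, by contrast, every predictor errs with probability at least $2^{-8}$. We show that $\mathrm{err}\ge2^{-9}$ in both settings.

\smallskip\noindent\emph{Time-bounded estimators.}
Checking the prediction is a test on $n+1$ observations that runs in time $T^3$. (By averaging, the noise values can be supplied as advice.) If $\mathrm{err}<2^{-9}$, this test has advantage at least $2^{-9}$. Theorem~\ref{thm:prf}(i) then solves $\SPE_k$ in time $(T^3k^k)^{O(1)}$. For $C_1$ and $T$ large this is below $2^{c_0k^2}$, contradicting Assumption~\ref{ass}.

\smallskip\noindent\emph{Statistical query estimators.}
Answer each query $\phi$ by $P_{\pi_*}\phi$ if this is within $1/T$ of $P_f\phi$, and truthfully otherwise. Consider the run in which every answer is $P_{\pi_*}\phi$. Its queries and its predictor are independent of $f$. By Theorem~\ref{thm:prf}(ii) and Markov's inequality, the actual run differs from it with probability at most $T^22^{-k^2/3}$. Applying the same theorem to the error probability of this predictor gives $\mathrm{err}\ge2^{-8}-(T^2+1)2^{-k^2/3}\ge2^{-9}$.

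\smallskip\noindent\emph{Conclusion.}
By~\eqref{eq:err}, $\bar R\ge2^{-m-12}\ge c\min(1,B/\sqrt{\log T})$.\qed

\section{Discussion}\label{sec:disc}

An influence budget makes the spectrum of a monotone function sparse, and a sample of size $n$ carries enough information to exploit this sparsity. Our lower bounds locate the difficulty in the search for the large coefficients. By Theorem~\ref{thm:main}(i), the functions of Section~\ref{sec:lower} can be estimated to any constant accuracy from $2^{O(k\log k)}$ observations. Under Assumption~\ref{ass}, reaching a small constant risk takes time $2^{\Omega(k^2)}$.

\medskip\noindent\textbf{The assumption.}
The bound for general algorithms is conditional, and (H1) has received less scrutiny than LPN or planted clique. Erasures enter only in Part 1 of Lemma~\ref{lem:sim}, where the expansion of a conjunction calls for parities on many subsets of one hidden set.

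\begin{openproblem}
Does Theorem~\ref{thm:main}(ii) follow from the hardness of sparse parity without erasures, or from the planted clique conjecture?
\end{openproblem}

\noindent\textbf{Unlimited time.}
Theorem~\ref{thm:main}(i) bounds the unconstrained minimax risk by $O(K\log\log n/\log n)$. The factor $\log\log n$ comes from Theorem~\ref{thm:known}(ii), and we do not claim that it is necessary.

\medskip\noindent\textbf{Simpler hard functions.}
Our functions are monotone decision lists, modified on a small set by many wide conjunctions. They are not given by small DNF formulas.

\begin{openproblem}
Does Assumption~\ref{ass} rule out learning monotone DNF formulas in polynomial time from noiseless uniform examples?
\end{openproblem}

\begin{thebibliography}{99}\small

\bibitem[Applebaum et~al.(2010)]{abw}
Applebaum, B., Barak, B., and Wigderson, A. (2010). Public-key cryptography from different assumptions. In \emph{STOC}.

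\bibitem[Berthet and Rigollet(2013)]{br}
Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}.

\bibitem[Biau(2026a)]{biau}
Biau, G. (2026a). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

\bibitem[Biau(2026b)]{biau2}
Biau, G. (2026b). Resolvable Fourier degree and minimax estimation on the Boolean hypercube. arXiv:2609.15595.

\bibitem[Bleichenbacher and Nguyen(2000)]{bn}
Bleichenbacher, D. and Nguyen, P.~Q. (2000). Noisy polynomial interpolation and noisy Chinese remaindering. In \emph{EUROCRYPT}.

\bibitem[Blum et~al.(2003)]{bkw}
Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 50.

\bibitem[Dachman-Soled et~al.(2015)]{dftww}
Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. In \emph{SODA}.

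\bibitem[Dachman-Soled et~al.(2009)]{dlmsww}
Dachman-Soled, D., Lee, H.~K., Malkin, T., Servedio, R.~A., Wan, A., and Wee, H. (2009). Optimal cryptographic hardness of learning monotone functions. \emph{Theory Comput.}, 5.

\bibitem[Feldman et~al.(2011)]{fls}
Feldman, V., Lee, H.~K., and Servedio, R.~A. (2011). Lower bounds and hardness amplification for learning shallow monotone formulas. In \emph{COLT}.

\bibitem[Foroughmand-Araabi and Goliaei(2026)]{fg}
Foroughmand-Araabi, M.-H. and Goliaei, S. (2026). Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749.

\bibitem[Freedman(1975)]{freedman}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3.

\bibitem[Goldreich and Levin(1989)]{gl}
Goldreich, O. and Levin, L.~A. (1989). A hard-core predicate for all one-way functions. In \emph{STOC}.

\bibitem[Kearns(1998)]{kearns}
Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45.

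\bibitem[Kelman et~al.(2020)]{kklms}
Kelman, E., Kindler, G., Lifshitz, N., Minzer, D., and Safra, M. (2020). Towards a proof of the Fourier--entropy conjecture? \emph{Geom. Funct. Anal.}, 30. arXiv:1911.10579.

\bibitem[Kushilevitz and Mansour(1993)]{km}
Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22.

\bibitem[Naor and Pinkas(1999)]{np}
Naor, M. and Pinkas, B. (1999). Oblivious transfer and polynomial evaluation. In \emph{STOC}.

\bibitem[O'Donnell and Servedio(2007)]{os}
O'Donnell, R. and Servedio, R.~A. (2007). Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16.

\bibitem[Valiant(2015)]{valiant}
Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62.

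\end{thebibliography}

\end{document}
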